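# A SHARP THRESHOLD FOR RESTARTED GMRES WITH A SPLITTING PRECONDITIONER FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh et al. in (J. Appl. Math. & Informatics 36 (2018) 459–474) added a second parameter $\theta$ to a splitting preconditioner for saddle point problems. They chose it to minimize a spectral radius and used the result with restarted GMRES. We determine exactly which $\theta$ guarantee the convergence of GMRES($\ell$), $\ell\ge2$, for right preconditioning, the Euclidean norm and exact inner solves. Let $\kappa$ be the condition number of the augmented $(1,1)$-block. If
$$\theta\ge\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\tan^2\frac{\pi}{2\ell},$$
then the method always converges after an explicit scalar scaling of the constraints. For each smaller $\theta>0$ we construct a problem on which, under every such scaling, some right-hand side stagnates. For the finite difference Stokes test problem with mesh size $h$ and fixed $\ell$, we show that the spectrally optimal parameters fail on fine meshes for an open set of right-hand sides, while a value of $\theta$ of order $1/h$, with scaling, restores convergence.

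*AMS Mathematics Subject Classification:* 65F08, 65F10, 65N22.

*Key words and phrases:* Saddle point problem, splitting preconditioner, restarted GMRES, stagnation.

## 1. Introduction

This paper concerns linear systems
$$\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b,\tag{1}$$
in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$ has rank $m\le n$. Their applications are surveyed in [2].

Cao et al. in [4] derived a one-parameter preconditioner for (1) from a generalized parameterized inexact Uzawa method. Salkuyeh et al. in [13] extended it to
$$\mathcal Q_{\eta,\theta}=\begin{pmatrix}S&0\\-(1+\theta)B&\frac1\eta I\end{pmatrix},\qquad S=A+\delta B^TB,\qquad\delta=\eta\theta,\tag{2}$$
where $\eta,\theta>0$. They call (2) the GPIU2 preconditioner, and the case $\theta=1$ of [4] the GPIU1 preconditioner. For fixed $\delta$, the cost of applying (2) does not depend on $\theta$.

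Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $BA^{-1/2}$, and put
$$\lambda_i=\frac{\delta\sigma_i^2}{1+\delta\sigma_i^2}\in(0,1).$$
By [13], the stationary iteration has spectral radius $\max_i|1-\lambda_i/\theta|$. The parameters recommended there are
$$\delta^*=\frac{\|A\|}{\|B\|^2},\qquad\theta^*=\frac{\lambda_1+\lambda_m}{2},\tag{3}$$
where $\|\cdot\|$ is the 2-norm. The first goes back to Golub and Greif [9], and the second minimizes the spectral radius. Since $\delta^*\sigma_1^2\ge1$, we have $\frac14<\theta^*<1$. So at $\delta=\delta^*$ the second parameter widens the gap between the spectral radius and $1$ by a factor less than four.

The solver used in [13] is right-preconditioned GMRES($\ell$) [12], with $\ell=5$, and eigenvalues do not decide whether this method converges [16, 17]. Klawonn and Starke in [10] and Benzi and Olshanskii in [3] obtained field-of-values bounds for related preconditioners in weighted inner products. Chen and Greif in [5] treated cases where the field of values contains the origin. Embree in [7] studied how bounds of this kind pass to the Euclidean norm. Simoncini and Szyld in [14] excluded stagnation by means of a matrix polynomial with definite symmetric part. These works give sufficient conditions. To our knowledge, no sharp condition is known for (2), even for $\theta=1$.

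We prove that the threshold is
$$\theta_\ell(\kappa)=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\tan^2\frac{\pi}{2\ell},\qquad\ell\ge2,\tag{4}$$
where $\kappa$ is the condition number of $S$. For $\theta\ge\theta_\ell(\kappa)$, GMRES($\ell$) always converges once the constraints are multiplied by a suitable scalar. For $\theta<\theta_\ell(\kappa)$ there is a problem, with $\delta=\delta^*$, on which no such scaling gives convergence for all right-hand sides. Thus the second parameter can make even GMRES(2) convergent, but it must then grow like $\sqrt\kappa$, whereas (3) moves it below $1$.

Throughout, GMRES($\ell$) is right-preconditioned by (2), minimizes the Euclidean norm and starts from zero. All operations, including solves with $S$, are exact.

The sufficiency of (4) is proved in Section 2 and its necessity in Section 3. Section 4 gives the resulting parameter rule. In Section 5 we analyze the Stokes test problem of [13], and Section 6 concludes the paper.

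## 2. Convergence of the restarted method

We first reduce polynomials in $\mathcal T=\mathcal A\mathcal Q_{\eta,\theta}^{-1}$ to polynomials in a Schur complement, as is done for other block preconditioners in [15]. Set
$$X=\delta BS^{-1}B^T,\qquad U=\begin{pmatrix}-\eta B^T\\I\end{pmatrix},\qquad V=\begin{pmatrix}BS^{-1}&I\end{pmatrix}.$$
The eigenvalues of $X$ are the $\lambda_i$. Let $\Pi$ be the space of real polynomials of degree less than $\ell$. For $\xi\in\Pi$ define
$$K_\xi=U\xi(X)V,\qquad D_\xi=\xi(0)I-K_\xi .$$
We also put $Z=(\eta S)^{1/2}$ and $W=\delta^{1/2}X^{-1/2}BS^{-1/2}$. Then $WW^T=I$ and
$$U^T=\begin{pmatrix}-\theta^{-1/2}X^{1/2}WZ&I\end{pmatrix},\qquad V=\begin{pmatrix}\theta^{-1/2}X^{1/2}WZ^{-1}&I\end{pmatrix}.\tag{5}$$

**Lemma 2.1.** *A cycle of GMRES($\ell$) subtracts from the residual $r$ its orthogonal projection onto $\{D_\xi r:\xi\in\Pi\}$. Moreover, if $r=(r_1;r_2)$ and $p_\pm=\frac1{2\sqrt\theta}W(Z^{-1}\pm Z)r_1$, then*
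$$r^TD_\xi r=\xi(0)\|r\|^2-(r_2+X^{1/2}p_-)^T\xi(X)(r_2+X^{1/2}p_-)+p_+^TX\xi(X)p_+.\tag{6}$$

*Proof.* Multiplication gives $V\mathcal Q_{\eta,\theta}=(-\theta B\ \ \eta^{-1}I)$ and $UV\mathcal Q_{\eta,\theta}=\mathcal Q_{\eta,\theta}-\mathcal A$. Hence
$$\mathcal T=I-UV,\qquad VU=I-X/\theta.\tag{7}$$
For $\xi(t)=(1-t/\theta)^{j-1}$ we get $D_\xi=I-(I-\mathcal T)^j$. Taking $j=1,\dots,\ell$ shows that the $D_\xi$ form the span of $\mathcal T,\dots,\mathcal T^\ell$, which is the first assertion. By (5),
$$Vr=r_2+X^{1/2}(p_-+p_+),\qquad U^Tr=r_2+X^{1/2}(p_--p_+),$$
and (6) follows. □

*Scaling the constraints* by $\beta>0$ means replacing $(B,g,y,\eta)$ by $(\beta B,\beta g,y/\beta,\eta/\beta^2)$. This preserves $S$, $X$, $\theta$ and the relations (3). It replaces $D_\xi$ by $GD_\xi G^{-1}$, where $G=\operatorname{diag}(I,\beta I)$.

We call the problem *$\kappa$-balanced* if the eigenvalues of $\eta S$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. If $S$ has condition number at most $\kappa$, the scaling $\beta^2=\eta\sqrt{\lambda_{\min}(S)\lambda_{\max}(S)}$ makes it $\kappa$-balanced.

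Both halves of the main result use the same polynomial. Let $\ell\ge2$, $\psi=\pi/(2\ell)$ and $M=\tan^2\psi$. The relations
$$P(t)=\sin^2\ell\varphi,\qquad t+M=(1+M)\sin^2\varphi\tag{8}$$
define a polynomial $P$ of degree $\ell$. It satisfies $P(-M)=0$, $P(0)=1$, $P'(0)=0$ and $0\le P\le1$ on $[-M,1]$.

**Theorem 2.2.** *Let $\ell\ge2$ and let the problem be $\kappa$-balanced.*

(i) *If $\theta\ge\theta_\ell(\kappa)$, then GMRES($\ell$) converges linearly for every right-hand side.*

(ii) *If $\theta\ge2M\sqrt\kappa$, then each cycle multiplies the residual norm by at most $1-\dfrac{k}{2(k+M)}$, where $k=\lambda_m/\lambda_1$.*

*Proof.* Take $\xi(t)=MP(t/\lambda_1)/(M+t/\lambda_1)$. Then $\xi\in\Pi$, $\xi(0)=1$ and
$$0\le\xi(\lambda_i)\le\frac{M}{M+\lambda_i/\lambda_1},\qquad i=1,\dots,m.\tag{9}$$

(i) Since $\|Z^{-1}-Z\|\le\kappa^{1/4}-\kappa^{-1/4}$, the hypothesis gives $M\|p_-\|^2\le\|r_1\|^2$. The Cauchy–Schwarz inequality, applied to each coordinate in an eigenbasis of $X$, yields
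$$(r_2+X^{1/2}p_-)^T\xi(X)(r_2+X^{1/2}p_-)\le c\,(\|r_2\|^2+M\|p_-\|^2)\le c\|r\|^2,$$
where $c=\max_i\xi(\lambda_i)(1+\lambda_i/M)$. By (9) and $\lambda_1<1$, we have $c<1$. The last term of (6) is nonnegative, so $r^TD_\xi r\ge(1-c)\|r\|^2$. Hence each cycle multiplies $\|r\|^2$ by at most $1-(1-c)^2/\|D_\xi\|^2$.

(ii) By (5), both $U^TU$ and $VV^T$ are bounded above by $I+(\sqrt\kappa/\theta)X\preceq I+X/(2M)$. Therefore
$$\|K_\xi\|\le\max_i\xi(\lambda_i)\Big(1+\frac{\lambda_i}{2M}\Big)\le\max_{k\le t\le1}\frac{M+t/2}{M+t}=1-\frac{k}{2(k+M)}.$$
The new residual is no longer than $r-D_\xi r=K_\xi r$. □

**Remark 2.1.** The restriction $\ell\ge2$ is needed. The $(2,2)$-block of $\mathcal T$ is zero, so GMRES(1) stagnates whenever $r_1=0$.

## 3. Limits on the selection of the parameters

The necessity of (4) rests on an extremal property of $P$.

**Lemma 3.1.** *Let $\ell\ge2$ and $E'\ge E>1/M$. For each nonzero $\xi\in\Pi$ there are $s,t\in(0,1)$ and $a\in\mathbb R$ such that*
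$$\xi(0)(1+a^2)-\xi(t)\big(a+\sqrt{Et}\big)^2+E's\,\xi(s)<0.\tag{10}$$

*Proof.* Suppose not, and put $\omega=\max_{0\le s\le1}(-s\xi(s))\ge0$. By continuity,
$$\xi(0)(1+a^2)-\xi(t)\big(a+\sqrt{Et}\big)^2\ge E\omega\qquad(0\le t\le1,\ a\in\mathbb R).\tag{11}$$
Taking $a=t=0$ gives $\xi(0)\ge E\omega$. If $\xi(0)=0$, then $\omega=0$, so $\xi\ge0$ on $[0,1]$, while (11) gives $\xi\le0$ there. This contradicts $\xi\ne0$, so we may assume that $\xi(0)=1$.

Substituting $a=M\sqrt{E/t}$ in (11) and rearranging, we obtain
$$(t+M)\,\frac{(t+M)\xi(t)-M}{t}\le-\omega-\Big(M-\frac1E\Big),\qquad0<t\le1.\tag{12}$$

Consider the polynomial
$$R(t)=\frac{(t+M)\xi(t)-MP(t)}{t}\in\Pi .$$
Let $t_i$ correspond to $\varphi=i\psi$ in (8), so that $t_0=-M$, $t_1=0$ and $t_\ell=1$. These are the $\ell+1$ Chebyshev extreme points of $[-M,1]$. The divided difference of order $\ell$ of $R$ at these points vanishes, and $R(t_0)=0$. Thus
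$$\sum_{i=1}^{\ell}(-1)^iw_iR(t_i)=0,\qquad w_1=\dots=w_{\ell-1}=1,\quad w_\ell=\tfrac12.\tag{13}$$

For odd $i$ we have $P(t_i)=1$, and (12) gives
$$R(t_i)<-\frac{\omega}{t_i+M}.$$
For $i=1$ this follows by letting $t\to0$ and using $P'(0)=0$. For even $i\ge2$ we have $P(t_i)=0$, so
$$R(t_i)\ge-\omega\,\frac{t_i+M}{t_i^2}.$$
Hence (13) implies
$$0>\omega\Big(\sum_{i\text{ odd}}\frac{w_i}{t_i+M}-\sum_{i\ge2\text{ even}}\frac{w_i(t_i+M)}{t_i^2}\Big).\tag{14}$$

Now $t_i=(1+M)\sin((i-1)\psi)\sin((i+1)\psi)$. The ratio of the term with even index $i$ to the term with index $i-1$ is therefore
$$w_i\,\frac{\sin^2 i\psi}{\sin^2(i+1)\psi}.$$
This is less than $1$ for $i<\ell$, and equals $1/(2\cos^2\psi)\le1$ for $i=\ell$. So the right side of (14) is nonnegative, a contradiction. □

**Theorem 3.2.** *Let $\ell\ge2$, $\kappa>1$ and $0<\theta<\theta_\ell(\kappa)$. There exist an SPD matrix $A$ and a matrix $B$ of full row rank with the following properties for $\delta=\delta^*$.*

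(i) *The condition number of $S$ is $\kappa$, and $\theta^*=\frac12$.*

(ii) *For every scaling $\beta>0$ there is $b\ne0$ such that all residuals of GMRES($\ell$), with the parameter $\theta$, are equal to $b$.*

*Proof.* Any triple $(X,W,Z)$ with $0\prec X\prec I$, $W$ orthogonal and $Z$ SPD arises from a problem, namely
$$\eta=1,\qquad A=Z(I-W^TXW)Z,\qquad B=\theta^{-1/2}X^{1/2}WZ.\tag{15}$$
For a direct sum of such problems, $D_\xi$ is the corresponding direct sum, up to a permutation. We call a matrix *positive* if its symmetric part is positive definite.

*Step 1: a problem for which no $D_\xi$ is positive.* For $s,t\in(0,1)$ let
$$X=\begin{pmatrix}t&0\\0&s\end{pmatrix},\qquad W=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad Z=\begin{pmatrix}\kappa^{1/4}&0\\0&\kappa^{-1/4}\end{pmatrix}.$$
Choose $r_1=(1;1)/\sqrt2$ and $r_2=(a;0)$. Then $p_-=(\sqrt E;0)$ and $p_+=(0;\sqrt{E'})$, where
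$$E=\frac{(\kappa^{1/4}-\kappa^{-1/4})^2}{4\theta}>\frac1M,\qquad E'=\frac{(\kappa^{1/4}+\kappa^{-1/4})^2}{4\theta}.$$
By (6), $r^TD_\xi r$ is the left side of (10). That inequality is open in $\xi$, and the unit sphere of $\Pi$ is compact. So by Lemma 3.1, finitely many triples $(s,t,a)$ serve all nonzero $\xi$. Let $\mathsf P$ be the direct sum of the corresponding problems. No matrix $D_\xi$ of $\mathsf P$ is positive.

*Step 2: all scalings at once.* Let $\mathsf P'$ arise from $\mathsf P$ by replacing $Z$ with $Z^{-1}$. By (5), this replaces $D_\xi$ with $JD_\xi^TJ$, where $J=\operatorname{diag}(-I,I)$.

Suppose that, for some $\xi$ and $\beta$, the scaled matrix of $\mathsf P\oplus\mathsf P'$ is positive. Then $GD_\xi G^{-1}$ and $G^{-1}D_\xi G$ are positive, where $D_\xi$ belongs to $\mathsf P$. By congruence, so are $G^2D_\xi$ and $G^{-2}D_\xi$. Since
$$G^2+\beta^2G^{-2}=(1+\beta^2)I,$$
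the matrix $D_\xi$ is positive, contrary to Step 1.

*Step 3: a stagnating vector.* We use the convexity argument for direct sums that is known from the comparison of GMRES with polynomial preconditioning (see [8]). Fix $\beta$, and let $D_\xi$ now refer to the scaled problem $\mathsf P\oplus\mathsf P'$.

The functionals $\xi\mapsto r^TD_\xi r$ with $\|r\|=1$ form a compact subset of the $\ell$-dimensional dual of $\Pi$. By Step 2 and the separation theorem, its convex hull contains zero. Carathéodory's theorem gives unit vectors $v_0,\dots,v_\ell$ and weights $c_j\ge0$ with sum one such that
$$\sum_jc_jv_j^TD_\xi v_j=0\qquad\text{for all }\xi\in\Pi .$$
Take the direct sum of $\ell+1$ copies of $\mathsf P\oplus\mathsf P'$, which does not depend on $\beta$. After scaling, the vector $b=(\sqrt{c_0}\,v_0;\dots;\sqrt{c_\ell}\,v_\ell)$ is orthogonal to every $D_\xi b$. Lemma 2.1 gives (ii).

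*Step 4: the parameters.* Choose $\varepsilon>0$ so that the eigenvalues of $X$ lie in $[\varepsilon,1-\varepsilon]$. Append the two scalar triples $(\varepsilon,1,\kappa^{1/4})$ and $(1-\varepsilon,1,\kappa^{1/4})$, and extend $b$ by zeros. By (15),
$$\|A\|=\delta\|B\|^2=(1-\varepsilon)\sqrt\kappa,$$
so $\delta=\delta^*$. Also $\lambda_1+\lambda_m=1$, and $S=Z^2$ has condition number $\kappa$. □

Theorems 2.2 and 3.2 show that, for fixed $\theta$ and the best scaling, the least restart length that guarantees convergence is asymptotic to
$$\frac\pi4\,\frac{\kappa^{1/4}}{\sqrt\theta}\qquad(\kappa\to\infty).$$
They also show that the advantage of GPIU2 over GPIU1 observed in [13] can be reversed.

**Corollary 3.3.** *Let $\ell\ge2$, $\kappa>1$ and $\frac12<\theta_\ell(\kappa)\le1$. For $\ell=5$ this holds when $437\le\kappa\le1589$. There is a problem, with $\delta=\delta^*$ and $S$ of condition number $\kappa$, on which GMRES($\ell$) behaves as follows.*

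(i) *With GPIU1 and balanced scaling, it converges for every right-hand side.*

(ii) *With GPIU2 and the parameters (3), it stagnates for some right-hand side under every scaling.*

*Proof.* Take the problem of Theorem 3.2 for $\theta=\frac12$, and apply Theorem 2.2 to it with $\theta=1$. □

**Remark 3.1.** Theorem 3.2 concerns scalar scalings. For an SPD matrix $H$, minimizing $r_1^TH^{-1}r_1+\|r_2\|^2$ amounts to replacing $(A,B)$ by $(H^{-1/2}AH^{-1/2},BH^{-1/2})$. Theorem 2.2 then applies with the eigenvalues of $\eta H^{-1}S$. For $H=\eta S$ it gives convergence for all $\theta>0$ and $\ell\ge2$, at the price of having $S^{-1}$ in the inner product.

## 4. Practical implementation

Theorem 2.2 leads to a rule that needs no singular values of $BA^{-1/2}$. It uses $\|A\|$, $\|B\|$ and a number $a$ with $0<a\le\lambda_{\min}(A)$.

**Algorithm 1.** Parameters for GMRES($\ell$), $\ell\ge2$.

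1. Set $\delta=\|A\|/\|B\|^2$ and $\kappa=2\|A\|/a$.
2. Set $\theta=2\sqrt\kappa\,\tan^2(\pi/(2\ell))$ and $\eta=\delta/\theta$.
3. Scale the constraints by $\beta$, where $\beta^2=\eta\sqrt{2a\|A\|}$.
4. Apply GMRES($\ell$) with the preconditioner (2) of the scaled problem.

The eigenvalues of $S$ lie in $[a,2\|A\|]$, so the scaled problem is $\kappa$-balanced and Theorem 2.2(ii) applies. The inner matrix $S$ is the same as in [13].

## 5. The Stokes test problem

The right-hand sides in Theorem 3.2 are specially chosen. We now show that failure also occurs on a standard example, and for many right-hand sides.

**Example 5.1** ([1], and Example 5.1 of [13]). Let $T=\operatorname{tridiag}(-1,2,-1)$ and $F=\operatorname{tridiag}(-1,1,0)$ have order $q$. Put $h=1/(q+1)$ and $L=I\otimes T+T\otimes I$. For a viscosity $\nu>0$, let
$$A=\frac{\nu}{h^2}\begin{pmatrix}L&0\\0&L\end{pmatrix},\qquad B^T=\frac1h\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix}.$$

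We take $\delta=\delta^*$. Scaling by $\beta$ then has the same effect on $\mathcal T$ as replacing $\nu$ by $\nu/\beta$. The condition $\theta\ge\lambda_1/2$ below holds whenever the stationary iteration converges, in particular for $\theta=1$ and $\theta=\theta^*$.

**Theorem 5.1.** *Consider Example 5.1 with $\delta=\delta^*$ and a fixed $\ell\ge2$.*

(i) *If $\theta\ge\frac14(q+1)\tan^2\frac\pi{2\ell}$, then GMRES($\ell$) with balanced scaling converges for every $b$.*

(ii) *There is $c_\ell>0$ such that, whenever $\lambda_1/2\le\theta\le c_\ell q$, for every $\nu$ and every scaling GMRES($\ell$) fails to converge on a nonempty open set of right-hand sides.*

(iii) *Let $\nu$ be fixed, let $\lambda_1/2\le\theta=o(\sqrt q)$, and let $b$ be a standard Gaussian vector. Without scaling, the residuals $r^{(j)}$ after $j$ cycles satisfy*
$$\sup_{j\ge0}\frac{\|r^{(j)}-b\|}{\|b\|}\to0\quad\text{in probability as }q\to\infty.$$

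We need two lemmas, the first of which holds for any problem (1). Write $|\xi|=\max_{[0,1]}|\xi(t)|$.

**Lemma 5.2.** *Let $\theta\ge\lambda_1/2$, $b\ne0$, $0<\gamma\le1$ and $\Lambda\gamma\ge40$. Suppose that for all $\xi\in\Pi$,*
$$\|K_\xi b\|\ge\Lambda|\xi|\,\|b\|,\qquad\|K_\xi b\|\ge\gamma\|U\|\,\|\xi(X)Vb\|.\tag{16}$$
*Then, for all $j$,*
$$\|Vr^{(j)}\|\ge\tfrac34\|Vb\|>0,\qquad\|r^{(j)}-b\|\le2\|r^{(1)}-b\|.$$

*Proof.* Let $\|b\|=1$ and $N(\xi)=\|K_\xi b\|$. Note that $Vb\ne0$ by (16), and that $\|I-X/\theta\|\le1$. Write $r^{(i+1)}=r^{(i)}-d_i$ with $d_i=D_{\xi_i}r^{(i)}$. By (7), $Vr^{(i)}=H_iVb$, where
$$H_0=I,\qquad H_{i+1}=\big(I-\xi_i(0)I+(I-X/\theta)\xi_i(X)\big)H_i .$$

We prove by induction that $\|H_i-I\|\le\gamma/4$. Assume this for $i\le j$. Since $H_i$ commutes with $X$, (16) gives
$$\tfrac34N(\xi)\le\|K_\xi r^{(i)}\|\le\tfrac54N(\xi).$$
Since $|\xi|\le N(\xi)/40$ and $\|r^{(i)}\|\le1$, it follows that $\|D_\xi r^{(i)}\|\ge N(\xi)/2$. In particular $N(\xi_i)\le2\|d_i\|$. Next,
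$$D_\xi D_\zeta=\xi(0)\zeta(0)I-\xi(0)K_\zeta-\zeta(0)K_\xi+U\xi(X)(I-X/\theta)\zeta(X)V,$$
and so
$$\|D_\xi D_\zeta r^{(i)}\|\le\Big(\frac1{\Lambda^2}+\frac5{2\Lambda}+\frac5{4\Lambda\gamma}\Big)N(\xi)N(\zeta)\le\frac{N(\xi)N(\zeta)}{10}.$$

The vector $r^{(i+1)}$ is orthogonal to every $D_\xi r^{(i)}$. Hence, for $i<j$,
$$\|d_{i+1}\|^2=(r^{(i+1)})^TD_{\xi_{i+1}}r^{(i+1)}=-(r^{(i+1)})^TD_{\xi_{i+1}}D_{\xi_i}r^{(i)}\le\tfrac25\|d_{i+1}\|\,\|d_i\|.$$
Thus $\sum_{i\le j}\|d_i\|\le2\|d_0\|\le2$, and $\sum_{i\le j}|\xi_i|\le4/\Lambda$. Consequently
$$\|H_{j+1}-I\|\le\prod_{i\le j}(1+2|\xi_i|)-1\le e^{8/\Lambda}-1\le\frac{10}\Lambda\le\frac\gamma4 .$$
This closes the induction. The two assertions follow from the bounds on $\|H_j-I\|$ and $\sum_i\|d_i\|$. □

From now on, $c$ and $C$ denote positive constants that may depend on $\ell$ but not on $q$ or $\xi$. In Example 5.1 we have $\delta^*=\alpha\nu$ with $\alpha=\|T\|/\|F\|^2\to1$, and
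$$X=\alpha\Sigma(I+\alpha\Sigma)^{-1},\qquad\Sigma=\Sigma_1+\Sigma_2,$$
$$\Sigma_1=(I\otimes F^T)L^{-1}(I\otimes F),\qquad\Sigma_2=(F^T\otimes I)L^{-1}(F\otimes I).$$
Part (i) of the next lemma is the analogue of a known property of staggered grids [11].

**Lemma 5.3.** *In Example 5.1 the following hold for large $q$, uniformly in $\nu$.*

(i) *The eigenvalue $\lambda_1$ of $X$ has multiplicity at least $q^2-4q$.*

(ii) *For each eigenvalue $\mu\ge1$ of $T$, define $z\in(0,\frac12)$ by $z+1/z=2+\mu$, and put $t_\mu=1/(2+z)$. There are orthonormal vectors $y_\mu$ with $\max_\mu\|Xy_\mu-t_\mu y_\mu\|\to0$. The vectors $(I\otimes F)y_\mu$ are orthogonal and have norm at least $\frac12$.*

(iii) *There is $v\ne0$ such that $\|\xi(X)Bv\|\ge c\,\nu^{-1}|\xi|\,\|Sv\|$ for all $\xi\in\Pi$.*

*Proof.* (i) We have
$$T=F^TF+e_qe_q^T=FF^T+e_1e_1^T.\tag{17}$$
In $\Sigma_1$ replace $L$ by $I\otimes FF^T+F^TF\otimes I$, and make the symmetric replacement in $\Sigma_2$. Each replacement subtracts from $L$ a positive semidefinite matrix of rank at most $2q$. The two new terms are $I\otimes F^TF$ and $F^TF\otimes I$, each multiplied by the inverse of their sum, so they add up to $I$. Hence $\Sigma\preceq I$ and $\operatorname{rank}(I-\Sigma)\le4q$.

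(ii) Let $\phi$ be a unit eigenvector of $T$ for $\mu$. Let $\chi$ be the unit vector proportional to $(z^q,\dots,z^2,z)^T$, and put $y_\mu=\phi\otimes\chi$. The orthogonality statements follow from those for the vectors $\phi$, and $\|F\chi\|\ge1-z$.

The entries of $\phi$ are $O(q^{-1/2})$. By (17), both $F^TF\phi-\mu\phi$ and $e=(T-\mu I)F\phi$ have norm $O(q^{-1/2})$. With $p=(T+\mu I)^{-1}\chi$, we have
$$L(F\phi\otimes p)=F\phi\otimes\chi+e\otimes p.$$
Since $L\succeq FF^T\otimes I$ and $L\succeq I\otimes T$,
$$\|(F^T\otimes I)L^{-1}(e\otimes p)\|^2\le\|e\|^2\,p^TT^{-1}p\le\|e\|^2\,\chi^TT^{-1}\chi=O(1/q).$$
The last estimate uses $0\le(T^{-1})_{ij}\le q+1-i$. Therefore
$$\Sigma y_\mu=\phi\otimes\big(F^T(T+\mu I)^{-1}F\chi+\mu p\big)+O(q^{-1/2}).$$

Direct substitution shows that, up to errors exponentially small in $q$,
$$F\chi=(1-z)\chi,\qquad p_i=\frac{(q+1-i)\chi_i}{z^{-1}-z},\qquad F^Tp=\Big(1-\frac1z\Big)p+\frac{\chi}{1-z^2}.$$
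As $\mu=(1-z)^2/z$, we obtain $\Sigma y_\mu=y_\mu/(1+z)+O(q^{-1/2})$. Together with $\alpha\to1$, this proves (ii).

(iii) Identify $\mathbb R^{q^2}$ with the step functions on the $q\times q$ partition of $\Omega=(0,1)^2$. We first show that $\Sigma$ converges strongly in $L^2(\Omega)$ to $\Sigma_\infty=\operatorname{div}\Delta^{-1}\nabla$, where $\Delta$ is the Dirichlet Laplacian. Put
$$\mathbf s_l=(\sin il\pi h)_{i=1}^q,\qquad\mathbf c_l=\big(\cos(i+\tfrac12)l\pi h\big)_{i=1}^q,\qquad\mu_l=4\sin^2\frac{l\pi h}2.$$
Then $F^T\mathbf s_l=-\sqrt{\mu_l}\,\mathbf c_l$ and $F\mathbf c_l=-\sqrt{\mu_l}\,\mathbf s_l+\cos(l\pi h/2)e_1$. Since $e_1^TT^{-1}e_1\le1$, for fixed $j\ge1$ and $l\ge0$ we get
$$\Big\|\Big(\Sigma_1-\frac{\mu_l}{\mu_j+\mu_l}I\Big)(\mathbf s_j\otimes\mathbf c_l)\Big\|\le\|\mathbf s_j\|=o(\|\mathbf s_j\otimes\mathbf c_l\|).$$
The limit functions $\sin j\pi x_1\cos l\pi x_2$ are a complete set of eigenfunctions of $\partial_2\Delta^{-1}\partial_2$, with eigenvalues $l^2/(j^2+l^2)$. As $\|\Sigma_1\|\le1$, the matrices $\Sigma_1$ converge strongly to this operator. The same argument applies to $\Sigma_2$. It follows that $X\to X_\infty=\Sigma_\infty(I+\Sigma_\infty)^{-1}$ strongly.

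Costabel et al. in [6] proved that, on a square, the essential spectrum of $\Sigma_\infty$ acting on functions of mean zero contains $[\frac12-\frac1\pi,\frac12+\frac1\pi]$. In particular the spectrum is infinite. So there is $w$ of mean zero for which $w,X_\infty w,\dots,X_\infty^{\ell-1}w$ are linearly independent.

This condition is open in $w$. Divergences of fields in $C_c^\infty(\Omega)^2$ are dense among functions of mean zero, because only constants are orthogonal to all of them. We may thus take $w=-\operatorname{div}\mathbf v$ with $\mathbf v\in C_c^\infty(\Omega)^2$.

Let $v$ consist of the grid values of $\mathbf v$, with the components ordered as in $B$. Then $Bv\to w$ in $L^2(\Omega)$, so $\|\xi(X)Bv\|\ge cq|\xi|$ for large $q$. The entries of $Sv/\nu$ are bounded combinations of second difference quotients of $\mathbf v$, so $\|Sv\|\le C\nu q$. □

*Proof of Theorem 5.1.* (i) The condition number of $S$ is at most twice that of $A$, which is $\cot^2(\pi h/2)$. Hence $\sqrt\kappa\le q+1$, and Theorem 2.2(i) applies.

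(ii) If (16) holds with $\Lambda\gamma>40$, then by compactness of $\{|\xi|=1\}$ it holds near $b$ with slightly smaller constants. It is therefore enough to consider a sequence of problems with $\theta\ge\lambda_1/2\ge\frac14$ and $\theta/q\to0$, and to find, along a subsequence, vectors $b$ with $\Lambda\gamma\to\infty$. We may assume that $\eta q$ either tends to infinity or is bounded.

Suppose that $\eta q\to\infty$, so that $\|U\|\le C\eta q$. Choose $\ell$ eigenvalues of $T$ that tend to distinct points of $(1,4)$. Let $w$ be the sum of the corresponding $y_\mu$, and let $b=(0;w)$. Then $Vb=w$, and Lemma 5.3(ii) gives
$$\|K_\xi b\|\ge\frac\eta h\|(I\otimes F)\xi(X)w\|\ge\frac\eta h\Big(\frac12\Big(\sum_\mu\xi(t_\mu)^2\Big)^{1/2}-o(|\xi|)\Big)\ge c\,\eta q|\xi|.$$
As $\|b\|=\sqrt\ell$, (16) holds with $\gamma\ge c$ and $\Lambda\to\infty$.

Suppose that $\eta q$ is bounded. Then $\|U\|$ is bounded, and $U^TU\succeq I$ allows $\gamma=1/\|U\|$. Also $\nu=\eta\theta/\alpha\to0$. Take $b=(Sv;0)$ with $v$ from Lemma 5.3(iii). Then $Vb=Bv$, and (16) holds with $\Lambda=c/\nu\to\infty$.

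(iii) Constants may now depend on $\nu$. The norm $\|U\|$ is of exact order $\eta q$, that is, of order $q/\theta$. Also $\|V\|\le C$, because $\|BS^{-1}\|^2\le1/(\delta\lambda_{\min}(A))$. Put $[\xi]=q|\xi(\lambda_1)|+\sqrt q\,|\xi|$. We claim that, in the Frobenius norm,
$$c\|U\|[\xi]\le\|K_\xi\|_F\le\|U\|\,\|\xi(X)V\|_F\le C\|U\|[\xi].\tag{18}$$

The last inequality follows from Lemma 5.3(i). For the first, note that $\|K_\xi\|_F\ge\eta\|B^T\xi(X)\|_F$. We have $\|hB\|_F^2=4q^2-2q$ and $\|hB\|^2\le8$. Restricting to the eigenspace of $\lambda_1$ gives
$$\|hB^T\xi(X)\|_F^2\ge(4q^2-34q)\,\xi(\lambda_1)^2 .$$
Restricting instead to the span of the $y_\mu$ gives
$$\|hB^T\xi(X)\|_F^2\ge\frac14\sum_{\mu\ge1}\xi(t_\mu)^2-o(q|\xi|^2)\ge cq|\xi|^2.$$
Here we used that $h\sum_\mu\xi(t_\mu)^2$ is a Riemann sum whose limit is a positive definite quadratic form on $\Pi$. This proves (18).

By (18), every matrix $Y$ in either of the $\ell$-dimensional spaces $\{K_\xi\}$ and $\{\xi(X)V\}$ satisfies $\|Y\|\le Cq^{-1/2}\|Y\|_F$. For a Frobenius-orthonormal basis $Y_i$ of such a space, $b^TY_i^TY_jb$ has mean $1$ if $i=j$ and $0$ otherwise. Its variance is at most $2\|Y_i^TY_j\|_F^2=O(1/q)$. In the first space, $b^TY_ib$ has mean $\operatorname{tr}Y_i$ and variance at most $2$. By Chebyshev's inequality, with probability tending to one and uniformly in $Y$ and $\xi$,
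$$\|Yb\|=(1+o(1))\|Y\|_F,\qquad|b^TK_\xi b-\operatorname{tr}K_\xi|\le\sqrt q\,\|K_\xi\|_F,\qquad q\le\|b\|\le2q.$$

On this event, (16) holds with $\gamma\ge c$ and $\Lambda\ge c\sqrt q/\theta\to\infty$. In particular $q|\xi|=o(\|K_\xi\|_F)$ and $\|D_\xi b\|=(1+o(1))\|K_\xi\|_F$. By (7), $|\operatorname{tr}K_\xi|\le q^2|\xi|$. Hence
$$\|r^{(1)}-b\|=\max_{\xi\ne0}\frac{|b^TD_\xi b|}{\|D_\xi b\|}\le\max_{\xi\ne0}\frac{5q^2|\xi|+\sqrt q\,\|K_\xi\|_F}{\|D_\xi b\|}=o(q).$$
Lemma 5.2 completes the proof. □

**Remark 5.1.** Parts (ii) and (iii) concern sufficiently fine meshes, and we have not estimated how fine these must be. They do not conflict with the experiments in [13], which use $q\le128$ and one particular right-hand side.

## 6. Conclusion

Cao et al. [4] introduced the GPIU1 preconditioner, and Salkuyeh et al. [13] gave it a second parameter $\theta$ at no extra cost. We have found the exact extent to which this parameter can secure the convergence of right-preconditioned GMRES($\ell$), $\ell\ge2$, in the Euclidean norm. With the best scalar scaling of the constraints, convergence is guaranteed for all problems whose inner matrix has condition number $\kappa$ if and only if $\theta\ge\theta_\ell(\kappa)$. For fixed $\ell$, the Stokes test problem exhibits the same order $\sqrt\kappa$, with failure on an open set of right-hand sides. Left preconditioning, inexact inner solves and rounding errors are not covered by these results.
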